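# Surjective Maximal Monotone Multifunctions with Nowhere Continuous Inverse

Claude

*Autonomous unpublished manuscript*

We show that every Banach space containing $\ell^\infty$ carries a surjective maximal monotone multifunction whose inverse is single-valued and has a jump at every point, and whose Gossez extension enlarges every fibre. Every Banach space containing $\ell^\infty/c_0$ carries a surjective maximal monotone multifunction with no weakly compact fibre. Among Dedekind $\sigma$-complete Banach lattices, examples of the first kind exist exactly on those that contain $\ell^\infty$.

## Introduction

Let $E$ be a nonzero real Banach space and $S\colon E\rightrightarrows E^*$ be maximal monotone. Simons asked in [14, Problem 7.4] whether $S$ must be of type (D) if it is surjective. The answer is yes, and $S$ is even of type (ED), the smallest class studied in [14] (see Section 1). Thus the graph of $S$ is dense, for a rather strong topology, in the graph of Gossez's extension $\overline S\colon E^{**}\rightrightarrows E^*$. We investigate how far this conclusion can be improved.

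Identify $E$ with its canonical image in $E^{**}$. We call the sets $S^{-1}(a)$, $a\in E^*$, the *fibres* of $S$, and define the *exceptional set*
$$\operatorname{Exc}(S):=\{a\in E^*\colon\ \overline S^{\,-1}(a)\not\subset E\}.$$
If $g$ is proper, convex and lower semicontinuous and $S=\partial g$, then $\overline S^{\,-1}=\partial g^*$ by Gossez [8]. So the side condition $\partial g^*(w^*)\subset E$ in [14, Theorems 5.1(b) and 6.6(b), Corollary 6.7(b)] says that $w^*\notin\operatorname{Exc}(\partial g)$. The later parallel sum theorem [16, Theorem 4.2] likewise assumes that one of the two multifunctions has empty exceptional set.

For a subdifferential, surjectivity makes this condition automatic. Indeed, if $\partial g$ is surjective then, for all $a\in E^*$, the sublevel sets of $g-a$ are weakly compact. This extension of James's theorem is due to Saint Raymond [13]; see also Orihuela–Ruiz Galán [12] and Moors [10]. Consequently all fibres of $\partial g$ are weakly compact, and $\operatorname{Exc}(\partial g)=\emptyset$.

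For a general surjective $S$, one might expect these conclusions at least at generic points. Our main result, Theorem 4.1, is that they can fail at *every* point. Here and below, "contains" means "has a closed subspace isomorphic to".

- If $E$ contains $\ell^\infty$, there is a surjective maximal monotone $S$ with $\operatorname{Exc}(S)=E^*$, whose inverse is single-valued and nowhere continuous from the norm topology to the weak topology.
- If $E$ contains $\ell^\infty/c_0$, there is a surjective maximal monotone $S$ each of whose fibres contains a translate of a ball of a subspace isomorphic to $\ell^\infty/c_0$.

Both examples have full domain. They are of type (ED), so they are of a different nature from the recent counterexamples of Yang [17] and Boţ [3] concerning sums and type (FPV). The following chart describes the position for surjective maximal monotone $S$.

| Hypothesis | $\operatorname{Exc}(S)$ | Source |
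|---|---|---|
| $E$ is reflexive, or $S$ is a subdifferential | is empty | known |
| $E$ has an equivalent locally uniformly rotund norm | is meagre | essentially known; Theorem 6.2 |
| $E$ is nonreflexive | can be dense | Theorem 6.1 |
| $E$ contains $\ell^\infty$ | can be $E^*$ | Theorem 4.1 |

Section 1 reduces the problem to the construction of monotone maps from $E^*$ into $E$. In Section 2, we find an $E$-valued substitute for the subdifferential of a support function, and show how to combine countably many such substitutes. In Section 3, we associate with each measure a decreasing sequence of continuous functions that peak on a null set. These tools are put together in Section 4. Section 5 applies the first example to strong maximality. Section 6 treats other spaces and gives the characterization for Banach lattices.

## 1. Gossez's extension and surjectivity

We use $a,b,h$ for elements of $E^*$, and write $\langle x,a\rangle$ for the pairing whether $x\in E$ or $x\in E^{**}$. Continuity refers to the norm topologies unless we say otherwise. As usual, $G(S)$, $D(S)$ and $R(S)$ are the graph, domain and range of $S$. Gossez's extension is given by
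$$G(\overline S):=\{(x^{**},a)\in E^{**}\times E^*\colon\ \langle x^{**}-s,a-s^*\rangle\ge0\ \text{ for all }(s,s^*)\in G(S)\}.$$

Let $T\colon E^*\to E$ be a single-valued, everywhere defined monotone map. Put
$$T^\sharp(a):=\{x^{**}\in E^{**}\colon\ \langle x^{**}-Tb,a-b\rangle\ge0\ \text{ for all }b\in E^*\}.$$
This is a weak* closed convex set containing $Ta$, and
$$x^{**}\in T^\sharp(a),\ h\in E^*,\ t>0\quad\Longrightarrow\quad\langle x^{**},h\rangle\le\langle T(a+th),h\rangle.\tag{1}$$
Define $S_T\colon E\rightrightarrows E^*$ by $S_T^{-1}(a):=T^\sharp(a)\cap E$.

We need two published results.

First, *a surjective maximal monotone multifunction is of type (ED)*. It is of type (FP) by Fitzpatrick–Phelps [6, Theorem 3.7], hence of type (D) by Bauschke–Borwein–Wang–Yao [2], hence of type (ED) by Simons [15].

Second, *if $S$ is maximal monotone of type (ED) and $\inf\langle S^{-1}(a),a\rangle/\|a\|\to\infty$ as $\|a\|\to\infty$, then $D(S)=E$*. This is [14, Corollary 9.4].

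**Lemma 1.1.** *Let $T\colon E^*\to E$ be monotone.*

(a) *$T^\sharp$ is monotone, $S_T$ is maximal monotone and surjective, and $\overline{S_T}^{\,-1}=T^\sharp$.*

(b) *If $S$ is maximal monotone and $T$ is a selection of $S^{-1}$, then $S=S_T$.*

(c) *$D(S_T)=E$ provided that*
$$\langle Ta-Tb,a-b\rangle\ge(\|a\|-\|b\|)^2\qquad(a,b\in E^*).\tag{2}$$

**Proof.** (a) Let $x^{**}\in T^\sharp(a)$ and $y^{**}\in T^\sharp(b)$. Two applications of (1) give
$$\langle x^{**},b-a\rangle\le\langle T(\tfrac12a+\tfrac12b),b-a\rangle\le\langle y^{**},b-a\rangle.$$
So $T^\sharp$ is monotone. Hence $S_T$ is monotone and $T^\sharp(a)\subset\overline{S_T}^{\,-1}(a)$ for all $a$. Since $G(S_T)$ contains all the pairs $(Tb,b)$, the reverse inclusion holds and $S_T$ is surjective. Intersecting with $E$ gives the maximality.

(b) We have $G(S)\subset G(S_T)$, and $S$ is maximal.

(c) If $x\in S_T^{-1}(a)$ then, by (2),
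$$\langle x,a\rangle\ge\langle T(a/2),a\rangle\ge\langle T0,a\rangle+\tfrac12\|a\|^2.$$
Now apply the two results quoted above. □

## 2. Support functions and tame functions

For a nonempty bounded closed convex set $C\subset E$, let $\sigma_C(a):=\sup\langle C,a\rangle$. This supremum need not be attained. We replace the missing maximizer by an average of the successive record values of $a$ along a well-ordering of $C$. The quadratic identity in the proof is the familiar one that makes the "tail" operator of [14, Section 7] monotone.

**Lemma 2.1.** *Let $C\subset E$ be nonempty, bounded, closed and convex, and $\delta>0$. There is a continuous map $Q\colon E^*\times[0,\infty[\,\to E$ such that, for all $a,b\in E^*$ and $m,m'\ge0$, we have $Q(a,m)\in mC$ and*
$$\langle Q(a,m)-Q(b,m'),a-b\rangle\ge(m-m')\big(\sigma_C(a)-\sigma_C(b)\big)-\delta(m-m')^2.\tag{3}$$

**Proof.** Let $\preceq$ be a well-ordering of $C$. Given $(a,m)$, put $w:=2\delta m$ and $l:=\sigma_C(a)-w$. For $x\in C$, let
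$$M_x:=l\vee\sup_{y\preceq x}\langle y,a\rangle,\qquad M_x^-:=l\vee\sup_{y\prec x}\langle y,a\rangle,\qquad r_x:=M_x-M_x^-\ge0,$$
where $\sup\emptyset=-\infty$. A number $t\in[l,\sigma_C(a)[$ belongs to $[M_x^-,M_x[$ exactly when $x$ is the first element of $C$ with $\langle x,a\rangle>t$. Hence these intervals partition $[l,\sigma_C(a)[$, and those with index $y\preceq x$ partition $[l,M_x[$. Only countably many are nonempty, so
$$\sum_{x\in C}r_x=w\qquad\text{and}\qquad M_x=l+\sum_{y\preceq x}r_y.\tag{4}$$
Define $Q(a,m):=(2\delta)^{-1}\sum_xr_xx$. The series converges absolutely, and its sum lies in $mC$.

Use primes for the quantities associated with $(b,m')$, and put $d_x:=r_x-r_x'$. If $r_x>0$ then $\langle x,a\rangle=M_x$, while always $\langle x,b\rangle\le M_x'$. Therefore
$$r_x\langle x,a-b\rangle\ge r_x(M_x-M_x').$$
Add the symmetric inequality and sum over $x$. Using (4) and the identity
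$$\sum_xd_x\sum_{y\preceq x}d_y=\tfrac12\Big(\sum_xd_x\Big)^2+\tfrac12\sum_xd_x^2,$$
we obtain
$$\begin{aligned}\sum_xd_x\langle x,a-b\rangle&\ge\sum_xd_x\Big(l-l'+\sum_{y\preceq x}d_y\Big)\\&\ge(w-w')(l-l')+\tfrac12(w-w')^2\\&=(w-w')\big(\sigma_C(a)-\sigma_C(b)\big)-\tfrac12(w-w')^2.\end{aligned}$$
Division by $2\delta$ gives (3).

Since $C$ is bounded, each $r_x$ is a continuous function of $(a,m)$. Moreover,
$$\sum_x|d_x|=2\sum_xd_x^+-(w-w')\qquad\text{and}\qquad 0\le d_x^+\le r_x.$$
By dominated convergence, $\sum_x|d_x|\to0$ as $(b,m')\to(a,m)$. Thus $Q$ is continuous. □

We will let $m$ depend on $a$. The next definition describes the kind of dependence for which the last term of (3) can be absorbed.

**Definition 2.2.** A function $m\colon E^*\to\mathbb R$ is *tame* if there exist a continuous map $U\colon E^*\to E$ and $L\ge0$ such that, for all $a,b\in E^*$,
$$\|Ua\|\le L\|a\|\qquad\text{and}\qquad\langle Ua-Ub,a-b\rangle\ge\big(m(a)-m(b)\big)^2.$$

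**Lemma 2.3.** (a) *If $C\subset E$ is bounded, closed and convex and $0\in C$, then $\sigma_C$ is tame. In particular, the norm of $E^*$ is tame.*

(b) *Constants, Lipschitz functions of finitely many tame functions, and products of two bounded tame functions are tame.*

**Proof.** (a) Apply Lemma 2.1 with $\delta=\frac12$, and take $Ua:=2Q(a,\sigma_C(a))$.

(b) For a constant, take $U=0$. In the other cases, the function $m$ in question satisfies
$$|m(a)-m(b)|\le\lambda\sum_{i=1}^k|m_i(a)-m_i(b)|$$
for some $\lambda\geq 0$ and tame $m_1,\dots,m_k$. If $U_i$ corresponds to $m_i$, take $U:=k\lambda^2\sum_iU_i$. □

**Lemma 2.4.** *Let $J$ be countable. For $j\in J$, let $C_j\subset E$ be nonempty, bounded, closed and convex, and $m_j\ge0$ be tame. Then there are continuous maps $U,X_j\colon E^*\to E$, with $U0=0$ and $X_ja\in m_j(a)C_j$, such that, for all $a,b\in E^*$ and all finite $F\subset J$,*
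$$\begin{aligned}&\Big\langle Ua-Ub+\sum_{j\in F}(X_ja-X_jb),\,a-b\Big\rangle\\&\qquad\ge(\|a\|-\|b\|)^2+\sum_{j\in F}\big(m_j(a)-m_j(b)\big)\big(\sigma_{C_j}(a)-\sigma_{C_j}(b)\big).\end{aligned}\tag{5}$$

**Proof.** Let $U_j,L_j$ correspond to $m_j$ in Definition 2.2, and let $V$ be a map corresponding to the norm. Choose $\delta_j>0$ with $\sum_j\delta_jL_j<\infty$, and put $U:=V+\sum_j\delta_jU_j$. This series converges uniformly on bounded sets.

Let $Q_j$ be given by Lemma 2.1 for $C_j$ and $\delta_j$, and put $X_ja:=Q_j(a,m_j(a))$. For $j\in F$, the contribution of $\delta_jU_j$ to the left side of (5) compensates for the last term of (3). For $j\notin F$, that contribution is nonnegative. □

## 3. Weights on $\beta\mathbb N$ and $\beta\mathbb N\setminus\mathbb N$

In this section, $K$ is either $\beta\mathbb N$ or $\beta\mathbb N\setminus\mathbb N$, so that $C(K)$ is $\ell^\infty$ or $\ell^\infty/c_0$. We suppose that $C(K)$ is identified isomorphically with a closed subspace of $E$.

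For $a\in E^*$, let $\mu_a$ be the Radon measure representing the restriction of $a$ to $C(K)$, and write $|a|(f):=\int f\,d|\mu_a|$. If $0\le f\in C(K)$, the order interval $[-f,f]$ is a bounded closed convex subset of $E$, and
$$\sigma_{[-f,f]}(a)=|a|(f).\tag{6}$$

**Definition 3.1.** A *weight* is a map $\rho\colon E^*\to C(K)$ of the form $\rho(a)=\sum_jm_j(a)f_j$, where the index set is countable, $0\le f_j\in C(K)$, and the $m_j$ are bounded, nonnegative and tame. We require the sum to be locally finite: each point of $E^*$ has a neighbourhood on which all but finitely many $m_j$ vanish.

By Lemma 2.3(b), the pointwise product of two weights is a weight.

**Lemma 3.2.** *There are weights $\rho_0=1,\rho_1,\rho_2,\dots$ with the following properties.*

(a) *For all $n\ge1$, $\rho_{n-1}-\rho_n$ is a weight.*

(b) *For all $n\ge1$ and $a\in E^*$, $|a|(\rho_n(a))\le2/n$.*

(c) *For all $a\in E^*$, the set*
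$$Z(a):=\{\omega\in K\colon\ \rho_n(a)(\omega)=1\text{ for all }n\}$$
*is a nonempty $G_\delta$.*

(d) *If $K=\beta\mathbb N$ and $k\in\mathbb N$, there is $n$ such that $\rho_n(a)(k)=0$ for all $a\in E^*$.*

**Proof.** Choose a dense sequence in $[0,1]^{\mathbb N}$ consisting of finitely supported points, and extend it to a continuous map $\pi=(\pi_n)_{n\ge1}\colon\beta\mathbb N\to[0,1]^{\mathbb N}$. Every point of the cube is a cluster point of the sequence. Hence $\pi(K)=[0,1]^{\mathbb N}$ for either choice of $K$.

Choose continuous functions $u_i\colon[0,1]\to[0,1]$, $i\ge1$, with disjoint supports, such that $u_i(0)=0$ and $\max u_i=1$. Let $\kappa(s):=1\wedge(2-s)^+$.

Fix $n\ge1$, and put
$$g_i:=u_i\circ\pi_n\in C(K),\qquad t_i(a):=\sum_{k\ge i}|a|(g_k).$$
Since the $g_k$ have disjoint supports, $t_i(a)$ is finite and decreases to $0$ as $i\to\infty$. By (6), $t_i$ is the support function of the closure of the bounded convex set
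$$\bigcup_{p\ge i}\,[-(g_i+\dots+g_p),\ g_i+\dots+g_p].$$
So $t_i$ is continuous and tame. Define tame functions
$$\alpha_i:=\kappa(nt_i),\qquad\beta_i:=\kappa(2nt_i)\quad(i\ge1),\qquad\beta_0:=0.$$
Then $0\le\beta_{i-1}\le\beta_i\le\alpha_i\le1$. The open sets $\{t_i<1/(2n)\}$ cover $E^*$, and on the $i$th of them $\alpha_k=\beta_k=1$ for all $k\ge i$. Consequently
$$\gamma_n(a):=\sum_i\big(\alpha_i(a)-\beta_{i-1}(a)\big)g_i$$
defines a weight. The map $1-\gamma_n$ is also a weight, since $\sum_{i\ge k}(\beta_i-\beta_{i-1})=1-\beta_{k-1}$ gives
$$1-\gamma_n=\sum_i(1-\alpha_i)g_i+\sum_i(\beta_i-\beta_{i-1})(1-g_1-\dots-g_i).$$

Let $a\in E^*$. If $i$ is the first index with $\alpha_i(a)>0$, then
$$|a|(\gamma_n(a))\le t_i(a)<2/n.\tag{7}$$
If instead $i$ is the first index with $t_i(a)\le1/n$, then $\alpha_i(a)=1$ and $\beta_{i-1}(a)=0$. Choosing $s_n(a)\in[0,1]$ with $u_i(s_n(a))=1$, we have
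$$\omega\in K,\ \pi_n(\omega)=s_n(a)\quad\Longrightarrow\quad\gamma_n(a)(\omega)=1.\tag{8}$$

Now put $\rho_n:=\gamma_1\cdots\gamma_n$. Then (a) holds because $\rho_{n-1}-\rho_n=\rho_{n-1}(1-\gamma_n)$, and (b) follows from (7). The set $Z(a)$ is a countable intersection of level sets of continuous functions, so it is a $G_\delta$. By (8), it contains any $\omega\in K$ with $\pi(\omega)=(s_n(a))_n$. This gives (c). Finally, if $k\in\mathbb N$ then $\pi_n(k)=0$ for some $n$, and so $\gamma_n(a)(k)=0$ for all $a$. This gives (d). □

## 4. The examples

**Theorem 4.1.** *Let $E$ be a Banach space containing $\ell^\infty$ or $\ell^\infty/c_0$. Then there is a maximal monotone $S\colon E\rightrightarrows E^*$ such that*
$$D(S)=E,\qquad R(S)=E^*,\qquad\operatorname{Exc}(S)=E^*,$$
*and, for every $a\in E^*$, there is $h\in E^*$ for which*
$$t>0,\ x\in S^{-1}(a+th),\ x'\in S^{-1}(a-th)\quad\Longrightarrow\quad\langle x-x',h\rangle\ge2.\tag{9}$$
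*In particular, no selection of $S^{-1}$ is norm-to-weak continuous at any point. Furthermore:*

(a) *If $E$ contains $\ell^\infty$, then $S$ can be chosen with $S^{-1}$ single-valued.*

(b) *If $E$ contains $\ell^\infty/c_0$, then $S$ can be chosen so that every fibre contains a translate of a ball of a subspace isomorphic to $\ell^\infty/c_0$. In particular, no fibre is weakly compact.*

**Proof.** We use the notation of Section 3, with $K=\beta\mathbb N$ for (a) and $K=\beta\mathbb N\setminus\mathbb N$ for (b). We regard a bounded Borel function $f$ on $K$ as the element $a\mapsto\int f\,d\mu_a$ of $E^{**}$. For continuous $f$, this agrees with the inclusion $C(K)\subset E$.

*Step 1: nested intervals.* By Lemma 3.2(a), we can write
$$\rho_{n-1}(a)-\rho_n(a)=\sum_{j\in J_n}m_j(a)f_j$$
as in Definition 3.1, with the index sets $J_n$ disjoint. Apply Lemma 2.4 with $J:=\bigcup_nJ_n$ and $C_j:=[-f_j,f_j]$, and put
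$$P_na:=\sum_{j\in J_1\cup\dots\cup J_n}X_ja\in C(K).$$
The sum is locally finite, so $P_n$ is continuous. Since $|X_ja|\le m_j(a)f_j$, we have, pointwise on $K$,
$$|P_na|\le1-\rho_n(a)\qquad\text{and}\qquad|P_{n+1}a-P_na|\le\rho_n(a)-\rho_{n+1}(a).\tag{10}$$
Let $H(a)$ be the set of bounded Borel functions $f$ on $K$ such that
$$|f-P_na|\le\rho_n(a)\quad\text{on }K,\text{ for all }n\ge1.$$

We claim that $H(a)$ contains a continuous function. By (10), the order intervals $[P_na-\rho_n(a),P_na+\rho_n(a)]$ decrease with $n$. A decreasing sequence of nonempty order intervals in $\ell^\infty$ has a common element, namely the coordinatewise supremum of the lower endpoints. Such a sequence in $\ell^\infty/c_0$ lifts to one in $\ell^\infty$: lift each pair of endpoints to an ordered pair, and truncate it to the preceding lifted interval. This proves the claim in both cases.

Choose $y(a)\in H(a)\cap C(K)$, and define
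$$Ta:=Ua+y(a)\in E.$$

*Step 2: monotonicity.* We prove that
$$f\in H(a),\ f'\in H(b)\quad\Longrightarrow\quad\langle(Ua+f)-(Ub+f'),a-b\rangle\ge(\|a\|-\|b\|)^2.\tag{11}$$
Fix $n$, and write $p:=\rho_n(a)$ and $q:=\rho_n(b)$. Let $F$ be the finite set of those $j\in J_1\cup\dots\cup J_n$ with $m_j(a)+m_j(b)>0$. Then $\sum_{j\in F}(m_j(a)-m_j(b))f_j=q-p$. So (5) and (6) give
$$\langle Ua-Ub+P_na-P_nb,a-b\rangle\ge(\|a\|-\|b\|)^2+|a|(q)-|a|(p)-|b|(q)+|b|(p).$$
The definitions of $H(a)$ and $H(b)$ give
$$\langle f-P_na,a-b\rangle\ge-|a|(p)-|b|(p)$$
and
$$\langle P_nb-f',a-b\rangle\ge-|a|(q)-|b|(q).$$
When we add these three inequalities, the mixed terms $|a|(q)$ and $|b|(p)$ cancel. Thus the pairing in (11) is at least
$$(\|a\|-\|b\|)^2-2|a|(p)-2|b|(q)\ge(\|a\|-\|b\|)^2-8/n,$$
by Lemma 3.2(b). Letting $n\to\infty$ proves (11).

In particular, $T$ satisfies (2). Put $S:=S_T$. By Lemma 1.1, $S$ is maximal monotone, $D(S)=E$ and $R(S)=E^*$. Taking $f'=y(b)$ in (11), we also obtain
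$$Ua+H(a)\subset T^\sharp(a)=\overline S^{\,-1}(a).\tag{12}$$

*Step 3: every point is exceptional.* Let $a\in E^*$. On $Z(a)$ we have $\rho_n(a)=1$ and, by (10), $P_na=0$ for all $n$. Hence
$$f\text{ Borel},\quad f=y(a)\text{ off }Z(a),\quad|f|\le1\text{ on }Z(a)\quad\Longrightarrow\quad f\in H(a).\tag{13}$$
Note also that $|y(a)|\le1$ on $Z(a)$.

Choose $\omega\in Z(a)$. By Lemma 3.2(d), $\omega\in\beta\mathbb N\setminus\mathbb N$ in both cases, so $\omega$ is not isolated in $K$. Let $f_\pm$ agree with $y(a)$ off $\omega$ and take the value $\pm1$ at $\omega$. By (12) and (13), the two points $Ua+f_\pm$ lie in $\overline S^{\,-1}(a)$. Their difference is $2\cdot\mathbf 1_{\{\omega\}}$.

This difference annihilates $C(K)^\perp\subset E^*$. If it belonged to $E$, it would therefore belong to $C(K)$. Testing against extensions of the point evaluations would then show that $\mathbf 1_{\{\omega\}}$ is continuous, which is false. Thus $a\in\operatorname{Exc}(S)$.

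Let $h\in E^*$ extend evaluation at $\omega$. For $t,x,x'$ as in (9), the monotonicity of $T^\sharp$ gives
$$\langle x,h\rangle\ge\langle Ua+f_+,h\rangle=\langle Ua,h\rangle+1,\qquad\langle x',h\rangle\le\langle Ua+f_-,h\rangle=\langle Ua,h\rangle-1.$$
This proves (9).

*Step 4: proof of (a).* Let $K=\beta\mathbb N$. Suppose that $h\in E^*$ either annihilates $\ell^\infty$ or extends its $k$th coordinate functional. In the first case, $\langle y(b),h\rangle=0$ for all $b$. In the second, Lemma 3.2(d) gives $n$ such that $\langle y(b),h\rangle=(P_nb)(k)$ for all $b$. Either way, $b\mapsto\langle Tb,h\rangle$ is continuous.

Let $x\in S^{-1}(a)$. Applying (1) to $\pm h$ and letting $t\to0$, we get $\langle x,h\rangle=\langle Ta,h\rangle$. These functionals $h$ separate the points of $E$, so $x=Ta$.

*Step 5: proof of (b).* Let $K=\beta\mathbb N\setminus\mathbb N$. For infinite $A\subset\mathbb N$, write $W_A$ for the clopen set $\overline A\setminus\mathbb N$. Since $Z(a)$ is a nonempty $G_\delta$, there are infinite sets $A_1\supset A_2\supset\cdots$ with $\bigcap_nW_{A_n}\subset Z(a)$. Choose an infinite $A$ such that every $A\setminus A_n$ is finite. Then $W:=W_A\subset Z(a)$.

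The functions in $C(K)$ that vanish off $W$ form a copy of $\ell^\infty/c_0$. For any such function $z$ with $\sup|z|\le1$, (12) and (13) give
$$Ua+y(a)\mathbf 1_{K\setminus W}+z\in T^\sharp(a)\cap E=S^{-1}(a).$$
This proves (b). □

**Remark 4.2.** The closest earlier example known to us is that of Moors–Giles [11], who showed that generic continuity fails for certain minimal set-valued maps associated with $\ell^\infty$. Their maps are defined on complete metric spaces and are not subject to any monotonicity condition. In Theorem 4.1, the domain must be the whole dual space and the map must be monotone. The device of retreating to sets on which a given functional is small comes from the negative renorming theorems for these spaces; see, for instance, Bourgain [4]. Lemma 3.2 makes this retreat for all functionals at once, with a dependence that Lemma 2.4 can absorb.

## 5. Strong maximality without weak compactness

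Let $a\in E^*$ and let $C\subset E$ be nonempty, closed and convex. Consider the condition
$$\text{for every }(s,s^*)\in G(S)\text{ there is }w\in C\text{ with }\langle s-w,s^*-a\rangle\ge0.\tag{14}$$
According to [14, Theorem 8.2(b)], (14) implies that $S^{-1}(a)\cap C\ne\emptyset$ when $S$ is maximal monotone of type (D) and $C$ is weakly compact. Part (a) below shows that the compactness can be dropped for surjective subdifferentials. Part (b) shows that, for one surjective multifunction, it cannot be dropped at any point.

**Theorem 5.1.** (a) *Let $S$ be maximal monotone and surjective, $a\notin\operatorname{Exc}(S)$, and $C\subset E$ be nonempty, closed and convex. If (14) holds, then $S^{-1}(a)\cap C\ne\emptyset$.*

(b) *Let $S$ be as in Theorem 4.1(a). For every $a\in E^*$, there is a nonempty bounded closed convex set $C\subset E$ that satisfies (14) and is disjoint from $S^{-1}(a)$.*

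**Proof.** In both parts, write $S=S_T$, using Lemma 1.1(b).

(a) An everywhere defined monotone multifunction on a Banach space is locally bounded (see [14, Corollary 3.3]). So $T^\sharp(a)$ is weak* compact. As $a\notin\operatorname{Exc}(S)$, this set equals $S^{-1}(a)$ and is weakly compact in $E$. If it misses $C$, there is $h\in E^*$ with
$$\max\langle T^\sharp(a),h\rangle<\inf\langle C,h\rangle.$$
The sequence $T(a+h/n)$ is bounded, so it has a weak* cluster point. Passing to the limit in the monotonicity inequality shows that this point lies in $T^\sharp(a)$. But (14) gives $\langle T(a+h/n),h\rangle\ge\inf\langle C,h\rangle$ for all $n$, a contradiction.

(b) Choose $x^{**}\in\overline S^{\,-1}(a)\setminus E$ and $h\in E^*$ with $\langle x^{**}-Ta,h\rangle=1$. Let
$$C:=\{w\in E\colon\ \|w\|\le\|x^{**}\|+1,\ \langle w-Ta,h\rangle=1\}.$$
Then $C$ misses $S^{-1}(a)=\{Ta\}$. Given $(s,s^*)\in G(S)$, Helly's lemma provides $w\in E$ with $\|w\|\le\|x^{**}\|+1$ that agrees with $x^{**}$ on $h$ and on $s^*-a$. Then $w\in C$ and
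$$\langle s-w,s^*-a\rangle=\langle s-x^{**},s^*-a\rangle\ge0.\qquad\square$$

## 6. The exceptional set in other spaces

We first show that a weaker failure occurs in every nonreflexive space. We use the theorem of Acosta–Kadets [1] that *every nonreflexive Banach space has an equivalent norm for which the set of norm-attaining functionals has empty interior*.

**Theorem 6.1.** *Let $E$ be a nonzero Banach space.*

(a) *Every nonempty bounded closed convex subset of $E$ is the fibre $S^{-1}(0)$ of a surjective maximal monotone $S$.*

(b) *If $E$ is nonreflexive, there is a surjective maximal monotone $S$ such that $\operatorname{Exc}(S)$ is dense in $E^*$.*

**Proof.** Let $C\subset E$ be bounded, closed and convex with $0\in C$, and put $\sigma:=\sigma_C$. Let $(q_k)$ be a finite or infinite sequence of distinct nonnegative numbers, and let $\varepsilon_k>0$ be summable. Define the nondecreasing function
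$$\lambda(r):=\sum_{q_k<r}\varepsilon_k.$$
For each $k$, choose nonnegative Lipschitz functions $\chi_{k,i}$, $i\in\mathbb Z$, whose sum is $1$ on $]q_k,\infty[$ and $0$ elsewhere. The hat functions with nodes $q_k+2^i$ will do.

Apply Lemma 2.4 with $C_{k,i}:=C$ and $m_{k,i}:=\varepsilon_k\,\chi_{k,i}\circ\sigma$, and put $Ta:=Ua+\sum_{k,i}X_{k,i}a$. The series converges absolutely to an element of $\lambda(\sigma(a))C$. Passing to the limit in (5), we obtain
$$\langle Ta-Tb,a-b\rangle\ge\big(\lambda(\sigma(a))-\lambda(\sigma(b))\big)\big(\sigma(a)-\sigma(b)\big)\ge0.$$
Let $S:=S_T$.

Suppose that $\sigma(a)=q_k$, and that $x^{**}$ lies in the weak* closure of $C$ and satisfies $\langle x^{**},a\rangle=q_k$. For all $b\in E^*$, we have $\langle x^{**},a-b\rangle\ge q_k-\sigma(b)$, and so
$$\langle Ta+\varepsilon_kx^{**}-Tb,a-b\rangle\ge\big(\lambda(q_k)+\varepsilon_k-\lambda(\sigma(b))\big)\big(q_k-\sigma(b)\big)\ge0.$$
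Thus
$$Ta+\varepsilon_kx^{**}\in T^\sharp(a).\tag{15}$$

(a) After a translation, we may assume that the given set $C$ contains $0$. Take the single number $q_1=0$, with $\varepsilon_1=1$. Then $T0=0$, and (15) gives $C\subset S^{-1}(0)$. Conversely, if $x\in S^{-1}(0)$, then (1) gives
$$\langle x,h\rangle\le\langle U(th),h\rangle+\sigma(h)\qquad(h\in E^*,\ t>0).$$
Letting $t\to0$ shows that $x\in C$.

(b) Let $C$ be the unit ball of a norm given by [1], and let $(q_k)$ enumerate the positive rationals. The functionals that do not attain their supremum on $C$ form a dense set, which is stable under multiplication by positive scalars. So those among them for which $\sigma(a)$ is rational are also dense. For such an $a$, a maximizer $x^{**}$ of $a$ over the weak* closure of $C$ is not in $E$. By (15), $a\in\operatorname{Exc}(S)$. □

The next result belongs to the generic continuity theory of Giles–Kenderov–Moors–Sciffer [7] and Moors–Giles [11]. We include a short proof of the form that we need. Recall that a norm is *locally uniformly rotund* if $\|y_n\|\to\|x\|$ and $\|x+y_n\|\to2\|x\|$ together imply $y_n\to x$.

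**Theorem 6.2.** *Let $E$ have an equivalent locally uniformly rotund norm, and let $S\colon E\rightrightarrows E^*$ be maximal monotone and surjective. Then there is a dense $G_\delta$ subset of $E^*$ at whose points $\overline S^{\,-1}$ is single-valued and every selection of $S^{-1}$ is continuous. In particular, $\operatorname{Exc}(S)$ is meagre.*

**Proof.** We use the locally uniformly rotund norm, and write $S=S_T$. For rational $q>0$, put $A_q:=\{a\colon\|Ta\|\le q\}$ and $V_q:=\operatorname{int}\overline{A_q}$. Then
$$b\in V_q,\ y^{**}\in T^\sharp(b)\quad\Longrightarrow\quad\|y^{**}\|\le q.\tag{16}$$
Indeed, given $h\in E^*$, choose $b_n\in A_q$ with $h_n:=n(b_n-b)\to h$. By (1), $\langle y^{**},h_n\rangle\le\langle Tb_n,h_n\rangle\le q\|h_n\|$, and so $\langle y^{**},h\rangle\le q\|h\|$.

Let $V\subset E^*$ be nonempty and open, and $\varepsilon>0$. Each set $A_q\setminus V_q$ is nowhere dense, so some $a\in V$ lies in none of them. Put $x:=Ta$ and $r:=\|x\|$, and choose $h\in E^*$ with $\|h\|=1$ and $\langle x,h\rangle=r$. By local uniform rotundity, there is $\eta>0$ such that, for $y\in E$,
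$$\|y\|\le r+\eta,\ \ \langle y,h\rangle>r-\eta\quad\Longrightarrow\quad\|y-x\|\le\varepsilon.\tag{17}$$
Goldstine's theorem extends (17) to $y\in E^{**}$.

Choose a rational $q\in\,]r,r+\eta[$. Then $a\in A_q$, and hence $a\in V_q$. Fix $t>0$ with $a+th\in V\cap V_q$. For all $h'$ sufficiently near $h$, we have $a+th'\in V\cap V_q$ and $2q\|h-h'\|<\eta$. If $y^{**}\in T^\sharp(a+th')$, then $\|y^{**}\|\le q$ by (16), and $\langle y^{**}-x,h'\rangle\ge0$. Therefore
$$\langle y^{**},h\rangle\ge r-2q\|h-h'\|>r-\eta,$$
and (17) gives $\|y^{**}-x\|\le\varepsilon$.

So the open sets whose image under $T^\sharp$ has diameter at most $2\varepsilon$ have dense union. The intersection of these unions for $\varepsilon=1/n$, $n\ge1$, is the required $G_\delta$ set. At each of its points $b$, we have $T^\sharp(b)=\{Tb\}\subset E$. □

For a large class of spaces, Theorems 4.1 and 6.2 leave no gap between them.

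**Corollary 6.3.** *For a nonzero Dedekind $\sigma$-complete Banach lattice $E$, the following are equivalent.*

(a) *$E$ contains $\ell^\infty$.*

(b) *Some surjective maximal monotone $S\colon E\rightrightarrows E^*$ has $\operatorname{Exc}(S)=E^*$.*

(c) *Some surjective maximal monotone $S\colon E\rightrightarrows E^*$ has nonmeagre exceptional set.*

(d) *Some monotone map $T\colon E^*\to E$ has no point of continuity.*

**Proof.** By Theorem 4.1, (a) implies (b) and (d). By Baire's theorem, (b) implies (c).

Suppose that (a) fails. A Dedekind $\sigma$-complete Banach lattice that does not contain $\ell^\infty$ has order continuous norm (Lindenstrauss–Tzafriri [9, Propositions 1.a.7 and 1.a.8]). A Banach lattice with order continuous norm has an equivalent locally uniformly rotund norm (Davis–Ghoussoub–Lindenstrauss [5]). Theorem 6.2 now excludes (c) and, when applied to $S_T$, also (d). □

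We do not know what happens for general Banach spaces that are covered by neither theorem.

**Problem 6.4.** Is there a Banach space not containing $\ell^\infty$, or even an Asplund space, that carries a surjective maximal monotone $S$ with $\operatorname{Exc}(S)=E^*$?

## References

[1] M. D. Acosta, V. Kadets: A characterization of reflexive spaces, Math. Ann. 349 (2011) 577–588.

[2] H. H. Bauschke, J. M. Borwein, X. Wang, L. Yao: Every maximally monotone operator of Fitzpatrick–Phelps type is actually of dense type, Optim. Lett. 6 (2012) 1875–1881.

[3] R. I. Boţ: Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906 (2026).

[4] J. Bourgain: $\ell^\infty/c_0$ has no equivalent strictly convex norm, Proc. Amer. Math. Soc. 78 (1980) 225–226.

[5] W. J. Davis, N. Ghoussoub, J. Lindenstrauss: A lattice renorming theorem and applications to vector-valued processes, Trans. Amer. Math. Soc. 263 (1981) 531–540.

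[6] S. P. Fitzpatrick, R. R. Phelps: Some properties of maximal monotone operators on nonreflexive Banach spaces, Set-Valued Anal. 3 (1995) 51–69.

[7] J. R. Giles, P. S. Kenderov, W. B. Moors, S. D. Sciffer: Generic differentiability of convex functions on the dual of a Banach space, Pacific J. Math. 172 (1996) 413–431.

[8] J.-P. Gossez: Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs, J. Math. Anal. Appl. 34 (1971) 371–395.

[9] J. Lindenstrauss, L. Tzafriri: Classical Banach Spaces II, Springer, Berlin (1979).

[10] W. B. Moors: Weak compactness of sublevel sets, Proc. Amer. Math. Soc. 145 (2017) 3377–3379.

[11] W. B. Moors, J. R. Giles: Generic continuity of minimal set-valued mappings, J. Austral. Math. Soc. Ser. A 63 (1997) 238–262.

[12] J. Orihuela, M. Ruiz Galán: A coercive James's weak compactness theorem and nonlinear variational problems, Nonlinear Anal. 75 (2012) 598–611.

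[13] J. Saint Raymond: Weak compactness and variational characterization of the convexity, Mediterr. J. Math. 10 (2013) 927–940.

[14] S. Simons: The Fitzpatrick function and nonreflexive spaces, J. Convex Analysis 13 (2006) 861–881.

[15] S. Simons: Banach SSD spaces and classes of monotone sets, J. Convex Analysis 18 (2011) 227–258.

[16] S. Simons: Quasidense monotone multifunctions, Set-Valued Var. Anal. 26 (2018) 5–26; arXiv:1612.02500.

[17] W. Yang: Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487 (2026).
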